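\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}[theorem]
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Minimax regret for sequence prediction under a lying oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the prediction of an $m$-ary sequence of length $n$ under a loss that models the cost of identifying each symbol through an oracle that may lie $k$ times. Samanta, Karamchandani and Nair proved a worst-case regret bound of $O(mk\ln n)$ and asked for lower bounds. We determine the minimax regret up to constant factors for all $n,m,k$, and up to a factor $1+o(1)$ as $m\to\infty$, uniformly in $n$ and $k$. For $n\gg m\gg1$ it is asymptotic to $\frac m2(1+\frac{k}{\ln m})\ln\frac nm$. In the stochastic setting, where the known bound is logarithmic in $n$ and depends on the source, we show that the minimax regret is bounded in $n$ whenever $k\ge1$, and we find its value to first order. This last result excludes a countable set of values of an offset parameter in the loss, and some exclusion is necessary.
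\end{abstract}

\section{Introduction}

In sequential probability assignment, a learner repeatedly announces a distribution on a finite alphabet and pays according to the mass it gave to the next symbol. Under log-loss the problem is well understood. The minimax regret is the logarithm of the Shtarkov sum $S_{n,m}$ \cite{sht}, whose asymptotics are known for all relative sizes of the horizon $n$ and the alphabet size $m$ \cite{os,sw}.

Log-loss also counts the yes/no questions needed to identify a symbol. If $k$ answers may be false, Dagan, Filmus, Kane and Moran \cite{dfkm} showed that a symbol of probability $x$ costs about $k\log\log(1/x)$ further questions. This led Samanta, Karamchandani and Nair \cite{skn} to the loss
\begin{equation}\label{loss}
f(x)=\ln\frac1x+k\ln\ln\Big(\frac1x+c\Big),\qquad k\ge0,\ c\ge1 .
\end{equation}
For i.i.d.\ outcomes they bounded the regret of the add-$\beta$ estimator by a multiple of $\ln n$, with a coefficient that diverges as the smallest source probability tends to zero. For arbitrary outcomes they showed that $f$ is exp-concave with a constant of order $1/k$, and deduced regret $O(mk\ln n)$ for the EWOO algorithm of \cite{hak}. They left lower bounds open.

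General results do not settle the question. The recent work of Frongillo, Luo, Mehta and Schneider \cite{flms} determines the minimax regret of every proper loss up to a factor $m\ln n$, and gives regret $O(m\beta^{-1}\ln n)$ for $\beta$-mixable losses. For the proper reparametrization of \eqref{loss}, $\beta^{-1}$ has order $1+k$ already on two symbols, so the resulting order is that of \cite{skn}.

We begin with the stochastic setting. For $k\ge1$ and all $c$ outside a countable set, the minimax regret levels off once $n/m$ exceeds a power of $\ln m$. From then on it is $\Theta(m(1+k/\ln m)\ln\ln(em))$, however long the horizon (Theorem~\ref{thm:stoch}).

Our main result concerns the adversarial setting. For $n\ge m$, the minimax regret is
\[
(1+o(1))\Big(1+\frac{k}{\ln m}\Big)\ln S_{n,m}\qquad(m\to\infty),
\]
uniformly in $n$ and $k$. For $n<m$ the same formula holds with $\ln m$ replaced by the logarithmic mean of $\ln(en)$ and $\ln(em)$ (Theorem~\ref{thm:adv}). In particular, $k=O(\ln m)$ lies change the regret by only a constant factor when $n\ge m$. Finally, we give a simple horizon-free rule of optimal order for $n\ge m\ln(em)$ (Theorem~\ref{thm:ftrl}).

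\section{Problem Formulation}

\subsection{General Model}
The model is that of \cite{skn}. Let $m\ge2$ and let $\mathcal D$ be the set of distributions on $[m]$. In round $t\le n$ the learner chooses $p_t\in\mathcal D$ as a function of the past, sees $y_t\in[m]$, and pays $f(p_t(y_t))$. It knows $n,m,k,c$. We write $\mathcal L=\sum_t f(p_t(y_t))$ for its total loss and $N=(N_j)$ for the final symbol counts. For any nonzero $N\in[0,\infty)^m$, put $|N|=\sum_jN_j$ and
\[
\Phi(N)=\min_{p\in\mathcal D}\sum_jN_jf(p_j),
\]
with $f(0)=\infty$ and $0\cdot\infty=0$. The minimizer is denoted by $p^*(N)$.

\subsection{Stochastic regret}
For outcomes drawn i.i.d.\ from $q$, the benchmark of \cite{skn} is the forecast $q$ itself:
\[
R_n^S(q)=\E\mathcal L-n\sum_jq_jf(q_j),\qquad W_{n,m}=\inf_{\text{learners}}\ \sup_{q\in\mathcal D}R_n^S(q).
\]

\subsection{Worst-case regret}
For arbitrary outcomes, the benchmark is the best constant forecast:
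\[
R_n^A=\max_{y_1,\dots,y_n}\big[\mathcal L-\Phi(N)\big],\qquad V_{n,m}=\inf_{\text{learners}}R_n^A .
\]
Clearly $W_{n,m}\le V_{n,m}$. For $k=0$, Shtarkov's theorem \cite{sht} states that $V_{n,m}=\ln S_{n,m}$, where $S_{n,m}=\sum_{y_1,\dots,y_n}e^{-nH(N/n)}$ and $H$ is the entropy.

\subsection{Loss Function}
We use natural logarithms; dividing regrets by $\ln2$ gives the units of \cite{skn}. The letter $C$ denotes positive constants that may change from line to line. Unless stated otherwise, these and the constants in $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$ \emph{depend only on $c$}. Throughout,
\[
M=\ln(em),\qquad \kappa=1+\frac kM,\qquad \varepsilon=\frac{\ln M}{M}.
\]
We often use $1+k\le\kappa M$.

\section{Stochastic Setting}

For $k\ge1$ the loss is improper: the gap
\[
\Gamma(q)=\sum_jq_jf(q_j)-\Phi(q)
\]
is usually positive. A learner that approaches $p^*(q)$ gains $\Gamma(q)$ per round on the benchmark. The next theorem gives the balance between this gain and the cost of learning.

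\begin{theorem}\label{thm:stoch}
There is a countable set $\mathcal E\subset(1,\infty)$ with the following property. Let $c\notin\mathcal E$, $k\ge1$ and $T=M(1+M/k)$. Then for all $n\ge m\ge2$,
\[
W_{n,m}=\frac{\kappa m}{2}\Big(\ln\min\Big\{\frac nm,\,T^2\Big\}+O(1)\Big).
\]
The lower bound holds for every $c\ge1$, and so does the upper bound when $n\le mT^2$.
\end{theorem}

The proof is in Section~\ref{sec:p1}. Since $M\le T\le M(M+1)$, the regret saturates at $\Theta(\kappa m\ln M)$. The bound holds uniformly over all sources, including those with zero probabilities. For $c\in\mathcal E$, Theorem~\ref{thm:adv} still supplies a source-independent upper bound.

\begin{remark}\label{rem:exc}
Some values of $c$ must be excluded. If $c\ln(m+c)=m$, then $W_{n,m}$ has order $\ln n$ for fixed $m$ and $k$.
\end{remark}

\section{Adversarial Setting}

The exp-concavity constant of $f$ is of order $1/k$ because of large probabilities, and a distribution has few of these. On small probabilities the constant is much better.

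\begin{theorem}\label{thm:exp}
Let $d\ge2$ and $L_0=\ln(d+c)$. Let $G(L)=\ln L$ for $L\ge L_0$ and $G(L)=\ln L_0+(L-L_0)/L_0$ otherwise, and put
\[
\tilde f(x)=\ln\frac1x+k\,G\Big(\ln\Big(\frac1x+c\Big)\Big),\qquad A=1+\frac{k}{L_0-1}.
\]
Then $\tilde f\ge f$, with equality on $(0,1/d]$, and both $e^{-\tilde f/A}$ and $e^{-f/(1+3k)}$ are concave on $[0,1]$.
\end{theorem}

We therefore run exponential weights at two learning rates, with $d=2+\lfloor m/M^3\rfloor$. A \emph{template} $\omega=(J,v,\pi)$ consists of a set $J$ of fewer than $d$ symbols, a nonnegative vector $v$ supported on $J$ with $\mu:=1-|v|\ge0$, and a countably supported prior $\pi$ on $\mathcal D$. The slow outer level learns the template. The fast inner level learns how to spread the remaining mass $\mu$.

\begin{algorithm}
\caption{Two-rate exponential weights}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} a prior $\Pi$ on countably many templates.
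\For{$t=1,\dots,n$}
\State For each $\omega$, let $r_t^\omega$ be the mean of $r$ under weights $\pi(r)\exp\big(-\frac1A\sum_{\tau<t,\ y_\tau\notin J}\tilde f(\mu r_{y_\tau})\big)$.
\State (If all these weights vanish, choose $r_t^\omega$ arbitrarily.) Set $p_t^\omega=v+\mu r_t^\omega$.
\State Predict the mean of $p_t^\omega$ under weights $\Pi(\omega)\exp\big(-\frac1{1+3k}\sum_{\tau<t}f(p_\tau^\omega(y_\tau))\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

This algorithm and two modifications of it give the upper bounds in our main theorem. Define
\[
\Lambda=M\quad\text{if }n\ge m,\qquad \Lambda=\frac{\ln(m/n)}{\ln\ln(em)-\ln\ln(en)}\quad\text{if }n<m .
\]

\begin{theorem}\label{thm:adv}
Fix $c\ge1$. For all $n\ge1$, $m\ge2$ and $k\ge0$,
\begin{equation}\label{order}
V_{n,m}\asymp\Big(1+\frac k\Lambda\Big)\min\{n,m\}\,\ln\Big(1+\frac{\max\{n,m\}}{\min\{n,m\}}\Big).
\end{equation}
Moreover, uniformly in $n$ and $k$,
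\begin{equation}\label{sharp}
V_{n,m}=\Big(1+O\Big(\frac1{\ln M}\Big)\Big)\Big(1+\frac k\Lambda\Big)\ln S_{n,m}.
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:p3}. For $k\ge\ln m$, the theorem improves on $O(mk\ln n)$ by a factor of order at least $\ln m$ at every horizon $n\ge m$, and of order $\ln^2m$ when $n\asymp m$.

\begin{remark}\label{rem:half}
The bound of \cite{skn} is $(m\ln n+2)/a^*$, where $a^*$ is the largest constant for which $e^{-a^*f}$ is concave. For every fixed $m,k,c$, our lemmas also give $V_{n,m}\le\frac{m-1}{2a^*}\ln n+O_{m,k,c}(1)$, which has less than half that leading coefficient.
\end{remark}

We make no claim that Algorithm~\ref{alg} is efficient. The following rule needs only nested one-dimensional searches, by \eqref{kkt} below, and does not use $n$.

\begin{theorem}\label{thm:ftrl}
Let $N^t$ be the vector of counts after round $t$. The rule $p_t=p^*(N^{t-1}+\one)$ has $R_n^A\le C\kappa m\ln(2+nM/m)$ for every $n$. This is of minimax order when $n\ge mM$.
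\end{theorem}

\section{Concluding Remarks}
Theorems~\ref{thm:stoch} and~\ref{thm:adv} give the joint dependence of the regret on the horizon, the alphabet size and the number of lies. Our leading constants are sharp as $m\to\infty$. For bounded $m$ the adversarial bounds match up to a factor depending on $c$. We have not determined the stochastic regret at long horizons for every exceptional $c$, nor whether an efficient learner attains \eqref{sharp}.

\begin{thebibliography}{00}
\bibitem{skn} P. Samanta, N. Karamchandani, and J. Nair, ``Sequence prediction under a lying oracle,'' arXiv:2608.14102, 2026.
\bibitem{sht} Yu. M. Shtarkov, ``Universal sequential coding of single messages,'' \emph{Probl. Inf. Transm.}, vol. 23, no. 3, 1987.
\bibitem{os} A. Orlitsky and N. P. Santhanam, ``Speaking of infinity,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 10, 2004.
\bibitem{sw} W. Szpankowski and M. J. Weinberger, ``Minimax pointwise redundancy for memoryless models over large alphabets,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 7, 2012.
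\bibitem{dfkm} Y. Dagan, Y. Filmus, D. Kane, and S. Moran, ``The entropy of lies: playing twenty questions with a liar,'' arXiv:1811.02177, 2018.
\bibitem{hak} E. Hazan, A. Agarwal, and S. Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Mach. Learn.}, vol. 69, 2007.
\bibitem{flms} R. Frongillo, H. Luo, N. A. Mehta, and J. Schneider, ``Near-optimal regret in U-calibration for every proper loss,'' arXiv:2612.25866, 2026.
\bibitem{cl} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{aabr} J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin, ``A stochastic view of optimal regret through minimax duality,'' arXiv:0903.5328, 2009.
\bibitem{erw} T. van Erven, M. D. Reid, and R. C. Williamson, ``Mixability is Bayes risk curvature relative to log loss,'' \emph{J. Mach. Learn. Res.}, vol. 13, 2012.
\bibitem{dmpw} L. D. Davisson, R. J. McEliece, M. B. Pursley, and M. S. Wallace, ``Efficient universal noiseless source codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, no. 3, 1981.
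\end{thebibliography}

\section{Proofs}

Several tools below are standard. Lower bounds through a random outcome sequence follow \cite{aabr}. Comparing the curvature of $\Phi$ with that of $H$ is the idea of \cite{erw}. Parameter quantization and mutual information bounds are classical in universal coding; see \cite{dmpw}. Square roots of vectors are taken coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $p(K)=\sum_{j\in K}p_j$.

\subsection{Preliminaries and proof of Theorem~\ref{thm:exp}}

On $(0,1]$ define
\[
\gamma(x)=(1+cx)\ln\Big(\frac1x+c\Big),\qquad h(x)=-xf'(x)=1+\frac k{\gamma(x)},\qquad a(x)=\frac{f'(x)^2}{f''(x)}.
\]
Then $\gamma(x)=\ln(1/x)+O(1)$, $\gamma'(x)=c\ln(1/x+c)-1/x$, and $\gamma''(x)=1/(x^2(1+cx))>0$. Also $\gamma\ge2\ln2$, because $\gamma$ increases with $c$ and decreases in $x$ when $c=1$. With $z=k/\gamma$, differentiation gives
\[
x^2f''=1+\sigma z,\qquad \sigma=1+\frac{x\gamma'}{\gamma}=2-\frac1{1+cx}-\frac1\gamma\in\Big[\frac14,2\Big].
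\]
Since $1+(2-\sigma)z\le(1+z)^2/(1+\sigma z)\le1+z/\sigma$, we obtain
\begin{equation}\label{calc}
1\le h\le1+k,\qquad \frac{xf''}{|f'|}\ge\frac14,\qquad 1+\frac{k}{(1+cx)\gamma}\le a\le\min\Big\{4h,\ 1+\frac k{\gamma-1}\Big\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Concavity of $\ln$ gives $\tilde f\ge f$, with equality for $x\le1/d$. A function $e^{-g/A}$ is concave where $g'^2\le Ag''$. By \eqref{calc}, $a\le1+3k$ everywhere, and $a\le A$ on $(0,1/d]$, where $\gamma\ge L_0$. For $x>1/d$ put $z=k/((1+cx)L_0)$. Then $-x\tilde f'=1+z$ and $x^2\tilde f''\ge1+z$, so $\tilde f'^2/\tilde f''\le1+z\le A$. Finally, $\tilde f$ is continuously differentiable at $1/d$.
\end{proof}

If $e^{-\text{loss}/A}$ is concave in the forecast, the exponentially weighted mean loses at most $A\ln(1/\text{prior weight})$ more than any expert \cite[Sec.~3.3]{cl}. Applying this at both levels of Algorithm~\ref{alg} gives, for every template $\omega$ and every atom $r$ of its prior,
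\begin{equation}\label{master}
\mathcal L\le(1+3k)\ln\frac1{\Pi(\omega)}+A\ln\frac1{\pi(r)}+\sum_{j\in J}N_jf(v_j)+\sum_{j\notin J}N_j\tilde f(\mu r_j).
\end{equation}
Our choice $d\asymp m/M^3$ ensures that
\begin{equation}\label{rates}
A\le(1+C\varepsilon)\kappa,\qquad (1+3k)d\le C\kappa m/M^2 .
\end{equation}

The vector $p^*=p^*(N)$ has the same support as $N$ and satisfies the Lagrange conditions
\begin{equation}\label{kkt}
N_jh(p_j^*)=\lambda p_j^*,\qquad \lambda=\sum_jN_jh(p_j^*).
\end{equation}
Sums involving $p_j^*$ are taken over this support.

\begin{lemma}\label{lem:act}
(a) $\kappa/C\le\lambda/|N|\le1+k$.

(b) If all $N_j>0$, then $\partial_j\Phi(N)=f(p_j^*)$ and
\[
-\nabla^2\Phi(N)[w,w]=\min_{\theta\in\mathbb R}\sum_ja(p_j^*)\frac{(w_j-\theta N_j)^2}{N_j}.
\]

(c) If $K\subseteq[m]$, $\hat p\ge0$ and $\hat p(K)\le p^*(K)$, then
\[
\sum_{j\in K}N_j\big[f(\hat p_j)-f(p_j^*)\big]\le(1+c)\lambda\sum_{j\in K}p_j^*\ln\frac{p_j^*}{\hat p_j}.
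\]
Here $f(\hat p_j)$ may be replaced by $\tilde f(\hat p_j)$ whenever $p_j^*\le1/d$.

(d) For $N=q\in\mathcal D$, we have $\Gamma(q)\ge\frac\lambda3\|\sqrt q-\sqrt{p^*}\|^2$.
\end{lemma}

\begin{proof}
(a) The upper bound follows from $h\le1+k$. The function $x/h(x)=1/|f'(x)|$ is increasing, and $h\ge\kappa/C$ on $[1/m,1]$. Hence
\[
|N|/\lambda=\sum_jp_j^*/h(p_j^*)\le(C/\kappa)\sum_j\max\{p_j^*,1/m\}\le2C/\kappa .
\]

(b) The gradient formula is the envelope theorem. Write $a_j=a(p_j^*)$ and differentiate $N_jf'(p_j^*)=-\lambda$ in direction $w$. This gives $f'(p_j^*)\dot p_j^*=a_j(\theta-w_j/N_j)$, where $\theta=\dot\lambda/\lambda$. The constraint $\sum_j\dot p_j^*=0$ forces $\theta=\sum a_jw_j/\sum a_jN_j$. Thus $-\nabla^2\Phi[w,w]=\sum a_jw_j^2/N_j-\theta\sum a_jw_j$, which is the stated minimum.

(c) Let $D(y,x)=f(y)-f(x)-f'(x)(y-x)$. The function $|f'(t)|$ decreases, while $t(1+ct)|f'(t)|=1+ct+k/\ln(1/t+c)$ increases. Therefore
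\[
\frac{|f'(t)-f'(x)|}{|f'(x)|}\le\Big|\frac{x(1+cx)}{t(1+ct)}-1\Big|\le(1+c)\Big|1-\frac xt\Big| .
\]
Integration gives $D(y,x)\le(1+c)h(x)\,(y/x-1-\ln(y/x))$. By \eqref{kkt}, the $j$th term on the left of (c) is at most $c\lambda(\hat p_j-p_j^*)+(1+c)\lambda p_j^*\ln(p_j^*/\hat p_j)$. The first parts have a nonpositive sum. The function $\tilde f$ has the same two monotonicity properties, and agrees with $f$ to first order at each $x\le1/d$, so the argument applies to it too.

(d) By \eqref{calc}, $|f'(t)-f'(x)|\ge|f'(x)|\,|1-(x/t)^{1/4}|$. With $s=(y/x)^{1/4}$, integration gives
\[
D(y,x)\ge\tfrac13h(x)(s-1)^2(3s^2+2s+1)\ge\tfrac13h(x)(s^2-1)^2 .
\]
By \eqref{kkt}, $\Gamma(q)=\sum_jq_jD(q_j,p_j^*)$ and $q_jh(p_j^*)=\lambda p_j^*$, which proves (d).
\end{proof}

\begin{lemma}\label{lem:net}
For each $b'\in[0,\infty)^i$ there is a countably supported prior $\pi_{b'}$ on the distributions on $i$ points with the following property. For every nonzero $b\in[0,\infty)^i$, it has an atom $r$ with the same support as $b$ such that
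\[
|b|\,\KL\big(b/|b|\,\big\|\,r\big)\le3i,\qquad \ln\frac1{\pi_{b'}(r)}\le Ci+\frac{i+1}2\ln\Big(1+\frac{\|\sqrt b-\sqrt{b'}\|^2}{i}\Big).
\]
\end{lemma}

\begin{proof}
Draw $z\in\mathbb Z^i\setminus\{0\}$ with probability proportional to $(1+\|z-\sqrt{b'}\|^2/i)^{-(i+1)/2}$, and output $r_j=z_j^2/\|z\|^2$. By volume comparison, a ball of radius $2^l\sqrt i$, $l\ge0$, contains at most $(C2^l)^i$ lattice points. Summing over dyadic shells bounds the normalizer by $C^i$.

Take $z_j=\lceil w_j\rceil$, where $w_j=\sqrt{b_j}$. The second inequality follows from $\|z-\sqrt b\|^2\le i$. Using $\ln x\le x-1$ twice,
\[
|b|\,\KL(b/|b|\,\|\,r)\le\sum_{b_j>0}\Big[2w_j^2\ln\frac{w_j}{z_j}+z_j^2-w_j^2\Big]\le\sum_{b_j>0}\frac{(z_j-w_j)^2(z_j+2w_j)}{z_j}\le3i.\qedhere
\]
\end{proof}

For fixed $i=m$ and $|b|=n$, the points $z$ just chosen satisfy $\sqrt n\le\|z\|\le\sqrt n+\sqrt m$, so there are $O_m(n^{(m-1)/2})$ of them. Exponential weights over these points at rate $a^*$, together with Lemma~\ref{lem:act}(a,c), proves Remark~\ref{rem:half}.

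\subsection{Two bounds used in both settings}

\begin{proposition}\label{prop:up}
For all $n\ge1$, $\ V_{n,m}\le\frac{\kappa m}2\big[(1+C\varepsilon)\ln(1+n/m)+C\big]$.
\end{proposition}

\begin{proof}
Let $\Pi$ be uniform on the templates with $v_j\in\{e^{-l/n}:l=0,\dots,nd\}$ for $j\in J$, and with inner prior $\pi_0$ from Lemma~\ref{lem:net}. There are at most $(3mnd)^d$ of them.

Given the outcomes, let $p^*=p^*(N)$ and $J=\{j:p_j^*>1/d\}$. Obtain $v$ by rounding $p^*$ down to the grid on $J$. Then $\mu\ge\mu^*:=p^*(J^c)$, and $f(v_j)\le f(p_j^*)+(1+k)/n$ on $J$. By \eqref{rates},
\begin{equation}\label{outer}
(1+3k)\ln\frac1{\Pi(\omega)}+\sum_{j\in J}N_j\big[f(v_j)-f(p_j^*)\big]\le\frac{C\kappa m}{M}\Big(1+\ln\Big(1+\frac nm\Big)\Big).
\end{equation}
If $\mu^*=0$, no symbol outside $J$ occurs and \eqref{outer} bounds the regret. Otherwise put $r^*=p^*\one_{J^c}/\mu^*$, and let $r$ be given by Lemma~\ref{lem:net} for $b=nr^*$. We have $\lambda\mu^*=\sum_{j\notin J}N_jh(p_j^*)\le An$. Since $\tilde f$ decreases, Lemma~\ref{lem:act}(c) with $\hat p=\mu^*r$ gives
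\[
\sum_{j\notin J}N_j\big[\tilde f(\mu r_j)-f(p_j^*)\big]\le(1+c)An\,\KL(r^*\|r)\le CAm .
\]
Also $\ln(1/\pi_0(r))\le Cm+\frac{m+1}2\ln(1+n/m)$. Substitute these bounds in \eqref{master} and use \eqref{rates}.
\end{proof}

For a random outcome sequence, let $P_t$ denote the conditional law of $y_t$ given the past. Every learner satisfies
\begin{equation}\label{bayes}
\E\mathcal L\ge\sum_t\E\Phi(P_t).
\end{equation}

\begin{proposition}\label{prop:low}
For $0<\delta\le1$ there is a prior on $\mathcal Q_\delta=\{q\in\mathcal D:\max_j|mq_j-1|\le\delta/2\}$ such that, when $q$ is drawn from it and the outcomes are i.i.d.\ from $q$, every learner has
\[
\E[\mathcal L-n\Phi(q)]\ge B\,\frac{m-1}2\ln\frac{n\delta^2}{12\pi em},\qquad B=1+\frac k{M+C}.
\]
The right side is also a lower bound on $V_{n,m}$.
\end{proposition}

\begin{proof}
Let $q\in\mathcal Q_\delta$ and $p^*=p^*(q)$. Since $q_j\propto1/|f'(p_j^*)|$, \eqref{calc} gives $|\ln(p_i^*/p_j^*)|\le4|\ln(q_i/q_j)|$. Hence
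\begin{equation}\label{near}
|\ln(mp_j^*)|\le C\delta\quad\text{for all }j,
\end{equation}
and $a(p_j^*)\ge B$ by \eqref{calc}. If $\sum_jw_j=0$, Lemma~\ref{lem:act}(b) now gives $-\nabla^2\Phi(q)[w,w]\ge B\sum_jw_j^2/q_j$. So $\Phi-BH$ is concave on $\mathcal Q_\delta$. As $P_t$ is the posterior mean of $q$, Jensen's inequality and \eqref{bayes} yield
\[
\E[\mathcal L-n\Phi(q)]\ge B\sum_t\E[H(P_t)-H(q)]=B\,I(q;y_1,\dots,y_n).
\]

Take $q_j=(1+\delta(\xi_j-\xi_{j-1}))/m$, where $\xi_0=\xi_m=0$ and $\xi_1,\dots,\xi_{m-1}$ are independent and uniform on $[0,1/2]$. The first $m-1$ coordinates of $q$ have differential entropy $(m-1)\ln(\delta/(2m))$. Moreover $\E(q_j-N_j/n)^2\le3/(2mn)$. By the Gaussian maximum entropy bound, their entropy given the outcomes is at most $\frac{m-1}2\ln(3\pi e/(mn))$. Subtracting proves the first claim. The second follows from $\E\Phi(N)\le n\E\Phi(q)$.
\end{proof}

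\subsection{Proof of Theorem~\ref{thm:stoch}}\label{sec:p1}

The upper bound rests on the following fact, whose proof is deferred to the end of this subsection.

\begin{proposition}\label{prop:stab}
There is a countable $\mathcal E\subset(1,\infty)$ such that the following holds for $c\notin\mathcal E$ and $k\ge1$. There is a set $\mathcal F\subset\mathcal D$ of at most $C^m$ distributions, whose coordinates take at most $Cm$ values in all, such that for every $q\in\mathcal D$,
\[
\Gamma(q)\ge\frac{\lambda}{CT^2}\,\min_{u\in\mathcal F}\big\|\sqrt{p^*(q)}-\sqrt u\big\|^2 ,
\]
where $\lambda$ is the multiplier \eqref{kkt} of $q$.
\end{proposition}

\subsubsection{Lower bound}
Let $q\in\mathcal Q_\delta$. On the range \eqref{near} we have $\gamma\asymp M$, so $\lambda\le C\kappa$ and
\[
\Big|\frac{xh'}{h}\Big|=\frac{k\,|x\gamma'|}{\gamma(\gamma+k)}\le\frac CT .
\]
Since $\lambda$ is an average of the values $h(p_j^*)$, it follows that $p_j^*/q_j=h(p_j^*)/\lambda=e^{O(\delta/T)}$. Lemma~\ref{lem:act}(c) gives
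\[
\Gamma(q)\le C\kappa\,\KL(p^*\|q)\le C\kappa\sum_jq_j(p_j^*/q_j-1)^2\le C\kappa\delta^2/T^2 .
\]
Put $Y=\min\{n/m,T^2\}$ and $\delta^2=mY/n$, so that $n\Gamma(q)\le C\kappa m$. Since $R_n^S(q)=\E\mathcal L-n\Phi(q)-n\Gamma(q)$, Proposition~\ref{prop:low} gives
\[
W_{n,m}\ge B\,\frac{m-1}2\ln Y-C\kappa m\ge\frac{\kappa m}2(\ln Y-C).
\]
The last step uses $B(m-1)\ge\kappa m(1-C/M)$ and $0\le\ln Y\le CM$.

If $c\ln(m+c)=m$, then $h'(1/m)=0$. For fixed $m,k$ the same argument then gives $p_j^*/q_j=e^{O(\delta^2)}$ and $\Gamma(q)=O(\delta^4)$. Taking $\delta=n^{-1/4}$ and using Proposition~\ref{prop:up} for the upper bound proves Remark~\ref{rem:exc}.

\subsubsection{Upper bound}
Note that $\varepsilon\ln T\le C$. For $n\le mT^2$, the claim therefore follows from Proposition~\ref{prop:up}. It remains to show that $W_{n,m}\le\kappa m(\ln T+C)$ for $c\notin\mathcal E$.

Run Algorithm~\ref{alg} with the prior $\Pi$ defined by the following steps.
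\begin{itemize}
\item Draw $\nu$ uniformly from $\{n,2n,\dots,\lceil M\rceil n\}$.
\item Draw $(J,u_J)$ uniformly from the pairs in which $|J|<d$ and $u_J$ is the restriction to $J$ of a member of $\mathcal F$. There are at most $(Cm^2)^d$ pairs.
\item Draw $(v,\mu)$ from the prior $\pi_{\nu(u_J,\,1-|u_J|)}$ on $|J|+1$ points.
\item Let $\pi$ be the average of $\pi_{\nu u'\one_{J^c}}$ over all $u'\in\mathcal F$.
\end{itemize}

Fix $q$, with its $p^*$ and $\lambda$, and let $u$ attain the minimum in Proposition~\ref{prop:stab}. Put
\[
J=\{j:p_j^*>1/d\},\qquad \nu=n\lceil\lambda/\kappa\rceil,\qquad X=\frac{\nu}{m}\big\|\sqrt{p^*}-\sqrt u\big\|^2 .
\]
By Lemma~\ref{lem:act}(a), this $\nu$ is admissible and $\nu\asymp n\lambda/\kappa$. Hence $n\Gamma(q)\ge\kappa mX/(CT^2)$.

Apply Lemma~\ref{lem:net} to $b=\nu(p_J^*,p^*(J^c))$ to obtain $(v,\mu)$, and to $b=\nu p^*\one_{J^c}$ to obtain $r$. If $p^*(J^c)=0$, then $\mu=0$, no symbol outside $J$ occurs, and the inner terms below are absent. Merging or deleting coordinates does not increase the distance between square roots. So
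\[
\ln\frac1{\Pi(\omega)}\le Cd\big(M+\ln(1+X)\big),\qquad \ln\frac1{\pi(r)}\le Cm+\frac{m+1}2\ln(1+X).
\]
The chain rule gives $\nu\,\KL(p^*\|v+\mu r)\le3(d+m)$. By Lemma~\ref{lem:act}(c), the expectation of the last two sums in \eqref{master} is thus at most $n\Phi(q)+C\kappa m$. Using \eqref{rates},
\[
R_n^S(q)\le\frac{\kappa m}2\Big[(1+C\varepsilon)\ln(1+X)+C-\frac{X}{CT^2}\Big].
\]
Since $\ln(1+X)\le2\ln T+\ln(1+X/T^2)$, the bracket is at most $2\ln T+C$ for every $X\ge0$. This proves Theorem~\ref{thm:stoch}.\qed

\subsection*{Proof of Proposition~\ref{prop:stab}}

\emph{The exceptional set.} For $i\ge2$, consider the map $F_i(p)=(\gamma(p_j)-\gamma(p_i))_{j<i}$ on the positive distributions on $i$ points. Let $\mathcal E$ be the set of $c$ for which some $F_i$ has a zero with singular differential. Singularity means that $\gamma'(p_j)w_j$ is constant in $j$ for some $w\ne0$ with $\sum_jw_j=0$. As $\gamma$ is strictly convex, the coordinates of a zero take at most two values.

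A uniform zero is singular only if $\gamma'(1/i)=0$, that is, $c\ln(i+c)=i$. This gives one value of $c$ for each $i$.

Suppose a zero takes values $x\ne y$ with multiplicities $i_1,i_2$. Then $\gamma'(x)\gamma'(y)\ne0$, and singularity means $i_1/\gamma'(x)+i_2/\gamma'(y)=0$. Equivalently, $\partial_xg=0$, where $g(x,c)=\gamma(x)-\gamma((1-i_1x)/i_2)$. Now $\partial_c\gamma(x)=x+x\ln(1/x+c)$ is strictly increasing in $x$, so $\partial_cg\ne0$. These zeros of $g$ are therefore covered by countably many analytic graphs $c=\varphi(x)$, and the singular ones occur at critical points of $\varphi$. An analytic function on an interval has countably many critical values. Thus $\mathcal E$ is countable. It omits $c=1$, for which $\gamma'<0$.

\emph{Removing $k$.} Write $p=p^*(q)$ and $\psi=h^{-1/2}$. By Lemma~\ref{lem:act}(d) and \eqref{kkt},
\[
Q_0:=\sum_jp_j\big(\psi(p_j)-\lambda^{-1/2}\big)^2\le3\Gamma(q)/\lambda^2 .
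\]
Coordinates of size at least $1/(2m)$ carry at least half the mass of $p$. One of them, say $x$, therefore has $(\psi(x)-\lambda^{-1/2})^2\le2Q_0$. Consequently $\sum_jp_j(\psi(p_j)-\psi(x))^2\le6Q_0$.

As a function of $\gamma$, $\psi$ is increasing, and
\[
\Big(\frac{d\psi}{d\gamma}\Big)^2=\frac{k^2}{4\gamma(\gamma+k)^3}\ge\frac1{C\kappa T^2}\qquad\text{for }\gamma\le\gamma(x)+1\le M+C .
\]
Together with $\lambda\ge\kappa/C$, this gives
\[
Q:=\sum_jp_j\min\big\{1,(\gamma(p_j)-\gamma(x))^2\big\}\le C\kappa T^2Q_0\le CT^2\,\Gamma(q)/\lambda .
\]
It suffices to find $u\in\mathcal F$ with $\|\sqrt p-\sqrt u\|^2\le CQ$. Fix $x_0\le1/2$, depending only on $c$, such that $t\gamma'(t)\le-1/2$ on $(0,2x_0]$ and $\gamma(2x_0)\ge\gamma(1)$. By convexity, $\gamma\le\gamma(2x_0)$ on $[2x_0,1]$.

\emph{Case $x\le x_0$.} Here $|\gamma(y)-\gamma(x)|\ge\frac12\min\{|\ln(y/x)|,\ln2\}$ for all $y\in(0,1]$. Let $U=\{j:p_j\ge x/2\}$. Comparing term by term gives $\|\sqrt p-\sqrt x\,\one_U\|^2\le CQ$. Normalizing a vector at most doubles its distance to a unit vector, so the uniform distribution on $U$ serves as $u$.

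\emph{Case $x>x_0$.} We may assume $Q<x_0/2$, since all the squared distances are at most $2$. Let $U=\{j:p_j\ge x_0/2\}$ and $i=|U|\le2/x_0$. For $j\notin U$ we have $\gamma(p_j)\ge\gamma(x)+\frac12\ln2$, so $p(U^c)\le CQ$. Let $p'$ be $p$ conditioned on $U$. Then $\|\sqrt p-\sqrt{p'}\|^2\le CQ$ and $|p_j'-p_j|\le CQ$. If $i=1$, take $u=p'$.

Otherwise, note that $|\gamma(p_j)-\gamma(x)|\le C\sqrt Q$ for $j\in U$. Since $\gamma$ is Lipschitz on $[x_0/2,1]$, we get $\|F_i(p')\|\le C\sqrt Q$. Consider the compact set of distributions on $i$ points with all coordinates at least $x_0/2$. The zeros of $F_i$ in it include the uniform distribution and are nonsingular, hence finite in number. By nonsingularity and compactness, the distance to these zeros is at most $C\|F_i\|$ on this set. So one of them, $u$, satisfies $\|\sqrt{p'}-\sqrt u\|\le C\sqrt Q$.

Let $\mathcal F$ consist of the uniform distributions on nonempty subsets of $[m]$, and of all placements in $[m]$ of these finitely many zeros with $i\le2/x_0$. It has at most $C2^m$ members and at most $m+C$ coordinate values.\qed

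\subsection{Proof of Theorem~\ref{thm:adv}}\label{sec:p3}

Any sequence can be extended without lowering a given learner's regret: append a symbol $y$ in the support of the current $p^*$ with $p_{t+1}(y)\le p_y^*$. In particular, $V_{n,m}$ is nondecreasing in $n$. Every estimate of $V_{n,m}$ below also estimates $\ln S_{n,m}$, by setting $k=0$.

\subsubsection{Long horizons}
For $n\ge m$, Propositions~\ref{prop:up} and~\ref{prop:low} (with $\delta=1$) give
\begin{equation}\label{long}
V_{n,m}=\frac{\kappa m}2\Big[(1+O(\varepsilon))\ln\frac nm+O(1)\Big].
\end{equation}

\subsubsection{Short horizons}
Let $m\ge2n$. We claim that
\begin{equation}\label{sandwich}
n\int_n^m\Big(1+\frac k{\gamma(1/u)}\Big)\frac{du}u\le V_{n,m}\le V_{n,2n}+n\int_n^m\Big(1+\frac k{\ln(u+c)}\Big)\frac{du}u .
\end{equation}
Under uniform i.i.d.\ outcomes the learner pays at least $nf(1/m)$ on average. The uniform distribution on the observed symbols pays at most $nf(1/n)$. This is the lower bound.

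For the upper bound, simulate a learner on $2n$ labels. Each symbol already seen has its own label and receives that label's mass. The total mass $\mu$ of the unused labels is spread evenly over the unseen symbols. A new symbol is assigned the unused label of least mass $x$. At least $n$ labels are unused, so $x\le\mu/n\le1/n$, while the new symbol had mass at least $\mu/m\ge xn/m$. The extra loss in that round is at most
\[
f(xn/m)-f(x)=\int_n^mh(xn/u)\,\frac{du}u\le\int_n^m\Big(1+\frac k{\ln(u+c)}\Big)\frac{du}u .
\]
Relabelling does not change $\Phi(N)$, so \eqref{sandwich} follows.

Both $1/\gamma(1/u)$ and $1/\ln(u+c)$ equal $1/\ln(eu)+O(1/\ln^2(eu))$. Also $\int_n^mdu/(u\ln(eu))=\ln(m/n)/\Lambda$. Bounding $V_{n,2n}$ by Proposition~\ref{prop:up}, we obtain
\begin{equation}\label{short}
V_{n,m}=n\Big(1+\frac k\Lambda\Big)\ln\frac mn+O\Big(n\Big(1+\frac k{\ln(en)}\Big)\Big).
\end{equation}

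\subsubsection{Proof of \eqref{order}}
For $m\ge2n$, both bracketed factors in \eqref{sandwich} are $\asymp1+k/\ln(eu)$. The part of the integral over $[n,2n]$ absorbs $V_{n,2n}$ up to a constant, which gives \eqref{order}. For $m<2n$ we have $\Lambda\asymp M$, and Proposition~\ref{prop:up} is the upper bound. The lower bound follows from Proposition~\ref{prop:low} when $n\ge(12\pi e)^2m$, and from $V_{n,m}\ge V_{\lfloor m/2\rfloor,m}\ge\kappa m/C$ otherwise.

\subsubsection{Reduction of \eqref{sharp} to comparable $n$ and $m$}
By \eqref{order}, we may assume that $m$ exceeds a large constant. Suppose first that $\rho:=|\ln(n/m)|\ge\frac14\ln M$. If $n>m$, the relative error in \eqref{long} is $O(1/\ln M)$. If $n<m$, the relative error in \eqref{short} is at most
\[
C\max\Big\{\frac1\rho,\ \frac1{z\ln(M/z)}\Big\},\qquad z=\ln(en)\in\big[1,\,M-\tfrac14\ln M\big].
\]
The function $z\ln(M/z)$ is concave and is at least $(\ln M)/C$ at both endpoints, so this error is also $O(1/\ln M)$. In both cases, comparison with $k=0$ gives \eqref{sharp}.

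Now let $M^{-1/4}\le n/m\le M^{1/4}$, and put $\eta=(\ln M)^2/M$. Here $\Lambda=M+O(\ln M)$, and $\ln S_{n,m}\ge(n+m)M^{-1/4}/C$ by \eqref{order}. So it is enough to prove
\begin{equation}\label{mid}
V_{n,m}=\kappa\ln S_{n,m}+O\big(\kappa(n+m)\eta\big).
\end{equation}
Let $\bar f(x)=b_0+\kappa\ln(1/x)$, with $b_0$ chosen so that $\bar f(1/m)=f(1/m)$. Then
\[
f(x)-\bar f(x)=k\int_x^{1/m}\Big(\frac1{\gamma(t)}-\frac1M\Big)\frac{dt}t,\qquad \gamma(t)=M-\ln(mt)+O(1).
\]
On either side of $1/m$, the range $|\ln(mt)|\ge C$ makes a nonpositive contribution. Hence
\begin{equation}\label{lin}
f\le\bar f+C\kappa\eta\ \text{ on }(0,1],\qquad f(x)\ge\bar f(x)-C\kappa\eta\ \text{ if }|\ln(mx)|\le8\ln M .
\end{equation}

\subsubsection{Upper bound in \eqref{mid}}
Use the outer level from Proposition~\ref{prop:up}. At the inner level, let $r_t^\omega$ be the minimax log-loss forecast for horizon $n$, fed only the outcomes outside $J$. By the extension argument above, its log-loss regret on this subsequence is at most $\ln S_{n,m}$.

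Choose $J,v,\mu^*,r^*$ as in that proposition; we may assume $\mu^*>0$. Comparing with $r^*$ and using \eqref{lin},
\[
\sum_{t:\,y_t\notin J}f\big(\mu r_t^\omega(y_t)\big)\le\sum_{t:\,y_t\notin J}\bar f\big(\mu^*r_t^\omega(y_t)\big)+C\kappa n\eta\le\sum_{j\notin J}N_j\bar f(p_j^*)+\kappa\ln S_{n,m}+C\kappa n\eta .
\]
Let $j\notin J$ and $N_j\ge1$. Then $p_j^*\le1/d\le M^3/m$. Also $p_j^*\gamma(p_j^*)\ge1/n$, by \eqref{kkt} and $\lambda\le(1+k)n$. The function $x\gamma(x)$ is increasing and is below $1/n$ at $x=1/(mM^2)$, so $p_j^*\ge1/(mM^2)$. By \eqref{lin}, replacing each $\bar f(p_j^*)$ by $f(p_j^*)$ costs at most $C\kappa n\eta$ in total. Adding \eqref{outer} gives the upper bound.

\subsubsection{Lower bound in \eqref{mid}}
Let $P^*$ give each sequence probability $e^{-nH(N/n)}/S_{n,m}$. We first show that large counts are rare under $P^*$. The law of $N$ is proportional to $\prod_jw(N_j)$, where $w(i)=i^ie^{-i}/i!\le1$ and $w(0)=1$. We have
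\[
(i+1)w(i+1)/w(i)\ge i+\tfrac14 .
\]
This is checked directly for $i\le1$, and follows from $(1+1/i)^i\ge e(1-\frac1{2i})$ for $i\ge2$. Let $Z_l=\sum_{|N|=l}\prod_jw(N_j)$, the sum being over nonnegative integer vectors. Writing $l=\sum_jN_j$ and lowering $N_j$ by one gives $lZ_l\ge(l-1+m/4)Z_{l-1}$. Therefore
\[
P^*(N_j=i)\le Z_{n-i}/Z_n\le\big(1+m/(8n)\big)^{-i}.
\]
For $i>M^2$ this is at most $e^{-M^{7/4}/C}$. A union bound over $i$ and $j$ gives $P^*(\max_jN_j\le M^2)\ge1/2$.

Draw the outcomes from $P^*$ conditioned on this event. The new law is at most $2P^*$, so the chain rule gives
\begin{equation}\label{ent}
\sum_t\E H(P_t)\ge n\,\E H(N/n)+\ln S_{n,m}-\ln2 .
\end{equation}
The law is exchangeable, so $P_t(j)\le M^2/(n-t+1)$ for all $j$.

Consider a round with $n-t+1\ge n/M^3$. By \eqref{kkt} and Lemma~\ref{lem:act}(a), $p^*=p^*(P_t)$ satisfies $p_j^*\le CMP_t(j)\le M^7/m$. The numbers $p_j'=p_j^*+1/(mM)$ lie in the range of \eqref{lin} and sum to $1+1/M$. Hence
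\[
\Phi(P_t)\ge\sum_jP_t(j)f(p_j')\ge b_0+\kappa H(P_t)-C\kappa\eta .
\]
In each of the other rounds, of which there are at most $n/M^3$,
\[
\Phi(P_t)\ge f(1)\ge f(1/m)-(1+k)\ln m\ge b_0+\kappa H(P_t)-\kappa M^2 .
\]
Finally, the forecast $N/n$ and \eqref{lin} give $\Phi(N)\le n\big(b_0+\kappa H(N/n)+C\kappa\eta\big)$. Combining these three bounds with \eqref{bayes} and \eqref{ent} yields $V_{n,m}\ge\kappa\ln S_{n,m}-C\kappa n\eta$. This proves \eqref{mid} and Theorem~\ref{thm:adv}.\qed

\subsection{Proof of Theorem~\ref{thm:ftrl}}

Fix a round $t$ and put $y=y_t$. Let $Z$ lie on the segment from $N^{t-1}+\one$ to $N^t+\one$, and let $x=p_y^*(Z)$. By Lemma~\ref{lem:act}(b) and \eqref{calc}, $-\partial_y^2\Phi(Z)\le4h(x)/Z_y$. If $x\le m^{-1/2}$, then $h(x)\le C\kappa$. Otherwise, by \eqref{kkt} and Lemma~\ref{lem:act}(a),
\[
\frac{h(x)}{Z_y}=\frac{h(x)^2}{\lambda x}\le\frac{C\kappa M^2\sqrt m}{|Z|}\le\frac{C\kappa m}{t-1+m}.
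\]
Since $f(p_t(y))=\partial_y\Phi(N^{t-1}+\one)$, Taylor's formula gives
\[
f(p_t(y))\le\Phi(N^t+\one)-\Phi(N^{t-1}+\one)+C\kappa\Big(\frac1{N_y^{t-1}+1}+\frac m{t-1+m}\Big).
\]
Sum over $t$, using $\sum_j\ln(1+N_j)\le m\ln(1+n/m)$ and $\Phi(\one)=mf(1/m)$:
\[
\mathcal L\le\Phi(N+\one)-mf(1/m)+C\kappa m\ln(2+n/m).
\]
Now bound $\Phi(N+\one)$ using the forecast $(1-\beta)p^*(N)+\beta\one/m$, where $\beta=m/(m+nM)$. Since $h\le1+k$ everywhere and $h\le C\kappa$ on $(0,1/m]$,
\[
\Phi(N+\one)\le\Phi(N)+n(1+k)\ln\frac1{1-\beta}+mf\Big(\frac\beta m\Big)\le\Phi(N)+\kappa m+mf\Big(\frac1m\Big)+C\kappa m\ln\frac1\beta .
\]
Thus $\mathcal L-\Phi(N)\le C\kappa m\ln(2+nM/m)$. For $n\ge mM$ this is $O(\kappa m\ln(1+n/m))$, which matches \eqref{order}.\qed

\end{document}
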